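# Noise Amplification in Mixture Models of Low Pass Graph Signals: A Phase Transition at Overlap 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the maximum-a-posteriori (MAP) estimator of He and Wai for mixtures of low pass graph signals. The estimator splits the fitted responses into one shared matrix and one low-rank matrix per graph. We ask how much this split amplifies, in spectral norm, the error caused by the filters' stopbands and by an imperfect fit. The shared matrix is arbitrary. The answer depends on the passband size $k$ and on the overlap $\omega$ between the passbands of the graphs. The worst-case amplification is bounded for $\omega<1/4$, and is of exact order $\log k/\log\log k$ at $\omega=1/4$. For $1/4<\omega<\sqrt2-1$ it grows polynomially in $k$, although noiseless recovery is still exact. At $\omega=1/4+\delta$ the exponent is $(8+o(1))\,\delta/\ln(1/\delta)$ as $\delta\downarrow0$. No bound depends on the number of nodes. In particular, we obtain a centrality guarantee that needs neither sparse excitation nor incoherent eigenvectors.

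**Index Terms:** blind centrality inference, mixture of graph signals, nuclear norm, spectral norm stability

## I. Introduction

Many network processes act as low pass graph filters [5], so their outputs carry information about the leading eigenvectors of the graph. This has been used to find central nodes [2], [4] and communities [3] without learning the topology. When the filter is weak and the excitation is not white, the excitation masks these eigenvectors. The remedy in [2], [3] is to subtract a multiple of the excitation matrix, which leaves a matrix of nearly low rank.

He and Wai [1] extend this idea to signals drawn from several graphs under one unknown excitation. Their expectation-maximization (EM) algorithms penalize the nuclear norm of each graph's component and the $\ell_1$ norm of the shared one. They show that the *true* component of a graph determines its centrality up to an error proportional to the low pass ratio [1, Lemma 1]. They also prove convergence to stationarity. Neither result says how close the *estimated* component is to the true one.

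This paper treats that question. The low pass ratio controls the stopband leakage only in spectral norm, and the leakage generally has full rank. Passing to the Frobenius or nuclear norm therefore costs a power of the dimension. What is needed is a spectral norm bound for a nuclear norm estimator under deterministic noise.

The closest results do not give one. Robust PCA [6]–[9] treats a single matrix. It requires a sparse part and a delocalized low-rank part, whereas the centrality of a graph with a small core is localized. Models with a shared matrix and individual low-rank terms occur in model adaptation [12], [13]. In particular, Block et al. [12] prove that three noiseless copies determine the global minimizer of a nonconvex loss. Sums of nuclear norms are also used for data integration [14]. Our overlap is the misalignment parameter of Shi and Al Kontar [10], [11], applied to both row and column spaces; their shared part has low rank and their estimators are nonconvex. Finally, the split is a matrix median in the sense of [15]. Minsker's bound for medians in Banach spaces [16] holds in the norm that defines the median, and needs most data points to be near the target. Here none need be near it.

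Our contributions are:

- We show that the split is stable, uniformly in dimension and rank, exactly when the overlap is below $1/4$. We find the order of the amplification below and at this threshold, and the leading term of its exponent above it.
- We prove the upper bounds through a weighted trace inequality for the matrix sign function, whose constant is asymptotically optimal.
- We construct matching examples in which the error grows through a cascade of scales. They can be realized by connected weighted graphs with an exact fit.
- For the 1-low pass filters of [1], we show that the estimated centrality error is of the order of the low pass ratio whenever the overlap is below $\sqrt2-1$.

**Organization.** Sec. II states the problem and the main theorem. Sec. III presents the upper bounds, and Sec. IV presents the examples. Proofs are in the appendices.

**Notations.** We write $\|X\|$, $\|X\|_\star$ and $\|X\|_1$ for the spectral, nuclear and entrywise $\ell_1$ norms, and $\sigma_i(X)$ for the $i$th largest singular value. For symmetric $X$, $|X|=(X^2)^{1/2}$. Projectors are orthogonal, and $\operatorname{avg}_c$ denotes $C^{-1}\sum_{c=1}^C$. The dilation
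$$\mathcal D(X)=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$$
is symmetric, and its nonzero eigenvalues are the nonzero numbers $\pm\sigma_i(X)$.

## II. Problem Statement

Consider $C$ undirected graphs on $n$ nodes with adjacency matrices $A^{(c)}$. In the model of [1], a signal from graph $c$ is a noisy observation of $M_cz_t$, where
$$M_c=h_c(A^{(c)})B .$$
The vector $z_t$ is known. The graph label, the polynomials $h_c$ and the shared excitation $B\in\mathbb R^{n\times r}$ are unknown.

Order the eigenvalues $\lambda_j^{(c)}$ of $A^{(c)}$ decreasingly. Let $V_c$ hold the first $k_c\le k$ eigenvectors, which span the *passband*. Centrality inference has $k=1$, while community detection uses larger $k$ [3]. For a shift $\rho\ge0$, define the passband gain, assumed positive, and the shifted low pass ratio:
$$g_c=\min_{j\le k_c}|h_c(\lambda_j^{(c)})-\rho|,\qquad \tilde\eta_c=g_c^{-1}\max_{j>k_c}|h_c(\lambda_j^{(c)})-\rho| .$$
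The targets of estimation are
$$S=\rho B,\qquad L_c=\big(h_c(A^{(c)})-\rho I\big)V_cV_c^\top B .$$

### A. The Split Made by the MAP Estimator

The estimator of [1] maximizes a log-likelihood minus the penalty $\lambda_L\sum_c\|\widehat L_c\|_\star+\lambda_S\|\widehat S\|_1$, where we take $\lambda_L>0$. The likelihood and its EM surrogates depend on these matrices only through the fits $\widehat M_c=\widehat L_c+\widehat S$. Holding the fits fixed shows that
$$\widehat S\in\arg\min_Z\ \sum_{c=1}^C\|\widehat M_c-Z\|_\star+\frac{\lambda_S}{\lambda_L}\|Z\|_1. \tag{1}$$
Since (1) is convex, this holds at every local maximizer of the posterior. It also holds after every M-step of the batch, logit and online algorithms of [1].

After matching labels, write
$$\widehat M_c=S+L_c+E_c,\qquad \|E_c\|\le\tilde\eta_cg_c\|B\|+\|\widehat M_c-M_c\|. \tag{2}$$
Thus $E_c$ is the stopband leakage plus the fitting error. Let $P_c^{\rm col}$ and $P_c^{\rm row}$ project onto the column and row spaces of $L_c$. The relative weight of the sparse prior is $\nu=\lambda_S\sqrt{nr}/(C\lambda_L)$.

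**Assumption 1.** For all $c$, $\operatorname{rank}L_c\le k$ and $\|E_c\|\le\epsilon$. Moreover $\nu\le1/3$, and
$$\max\big\{\|\operatorname{avg}_cP_c^{\rm col}\|,\ \|\operatorname{avg}_cP_c^{\rm row}\|\big\}\le(1-\nu)\,\omega. \tag{3}$$

We call $\omega$ the *overlap*. For nonzero $L_c$ with mutually orthogonal column spaces and mutually orthogonal row spaces, the left side of (3) is $1/C$. Nothing is assumed about $S$.

**Problem 1.** Find the least $\mathsf K(\omega,k)\in[0,\infty]$ for which
$$\|\widehat S-S\|\le\mathsf K(\omega,k)\,\epsilon .$$
The bound must hold for all $n,r,C$ and $\epsilon>0$, all data $\widehat M_c=S+L_c+E_c$ satisfying Assumption 1, and all solutions of (1).

### B. Main Result

**Theorem 1.**

(a) *If $0\le\omega<1/4$, then*
$$\frac1{10(1-4\omega)}\le\sup_k\mathsf K(\omega,k)\le\frac6{1-4\omega}.$$

(b) *As $k\to\infty$, $\mathsf K(1/4,k)=\Theta(\ln k/\ln\ln k)$.*

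(c) *Let $1/4<\omega<\sqrt2-1$, and let $\gamma(\omega)$ denote either the lower or the upper limit of $\ln\mathsf K(\omega,k)/\ln k$ as $k\to\infty$. Then $\mathsf K(\omega,k)$ is finite for every $k$, and $0<\gamma(\omega)<1$. As $\delta\downarrow0$,*
$$\gamma(\tfrac14+\delta)=(8+o(1))\frac{\delta}{\ln(1/\delta)},\qquad \gamma(\sqrt2-1-\delta)=1-\Theta(\delta).$$

(d) *If $\omega>\sqrt2-1$, then $\mathsf K(\omega,1)=\infty$.*

The theorem bounds the error in the estimated passband as follows.

**Corollary 1.** *Suppose Assumption 1 holds and $B^\top V_c$ has rank $k_c$. Let $\widehat V_c$ hold the top $k_c$ left singular vectors of $\widehat L_c$. Then*
$$\|(I-V_cV_c^\top)\widehat V_c\|\le\frac{2\,(1+\mathsf K(\omega,k))\,\epsilon}{g_c\,\sigma_{k_c}(B^\top V_c)}. \tag{4}$$

Both statements are proved in Appendix D. To read (4), take $k=1$, a fixed $\omega<\sqrt2-1$, comparable gains and an exact fit. The error in the centrality vector $v_1^{(c)}$ is then
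$$O\big(\max\nolimits_{c'}\tilde\eta_{c'}\,\|B\|/\|B^\top v_1^{(c)}\|\big),$$
with a constant independent of $n$, $r$ and $C$. This is the dependence on the low pass ratio that [1, Lemma 1] obtains when $\rho B$ is known.

**Remark 1.** The growth in (b) and (c) is caused by the estimator. Suppose the same data have two decompositions (2), both satisfying Assumption 1 with $\omega<1/2$. Then their shared parts differ by at most $2\epsilon/(1-2\omega)$ in spectral norm, whatever $k$ is; see Appendix D.

**Remark 2.** We study the regime in which the low-rank prior dominates. It is reached by taking $\lambda_S$ small, or by increasing $C$ with the other parameters fixed. The synthetic batch experiments in [1] have $\nu>1$ and are not covered. We also do not bound the fitting error of EM. It enters through (2).

## III. Upper Bounds on the Amplification

For real $s\ge3$, define
$$\theta_s=\frac14\min_{0\le t\le1}\left\{\frac{(1-t^2)(1-t^{s-2})}{1+t^s}+\frac{t^s}6\right\}\in\Big(0,\frac1{24}\Big]. \tag{5}$$

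**Proposition 1.**

1. *If $4\omega<1$, then $\mathsf K(\omega,k)\le6/(1-4\omega)$.*
2. *If $s\ge3$ and $4\omega<1+\theta_s$, then $\mathsf K(\omega,k)\le132\,k^{1/s}/(1+\theta_s-4\omega)$.*
3. *If $\beta:=\frac29\big(1-(1+\sqrt2)\omega\big)>0$, then $\mathsf K(\omega,k)\le K_\omega k^{1/(1+\beta)}$, where $K_\omega$ depends only on $\omega$.*

The proof in Appendix B starts from the optimality condition of (1). Put $\Delta=S-\widehat S$, so that $\widehat L_c=L_c+E_c+\Delta$. There are subgradients $G_c\in\partial\|\widehat L_c\|_\star$ with $\sum_cG_c=(\lambda_S/\lambda_L)\Gamma$, where the entries of $\Gamma$ lie in $[-1,1]$. Hence $\|\operatorname{avg}_cG_c\|\le\nu$. Set
$$T_c=\mathcal D(\widehat L_c),\qquad J_c=\mathcal D(G_c),\qquad P_c=P_c^{\rm col}\oplus P_c^{\rm row}.$$
A subgradient $G$ at a matrix $L$ satisfies $\|G\|\le1$, $GL^\top=(LL^\top)^{1/2}$ and $G^\top L=(L^\top L)^{1/2}$ [17]. Thus $J_cT_c=|T_c|$.

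Call a tuple $(X,F,P,T,J)$ of symmetric matrices *admissible* if $P$ is a projector and
$$\|J\|\le1,\qquad JT=|T|,\qquad Tw=(X+F)w\quad\text{for all }w\in\ker P .$$
Fix an orthonormal eigenbasis $\xi_i$ of $X$, with eigenvalues $x_i$, and define
$$P_{ij}=\xi_i^\top P\xi_j,\qquad d_i=\tfrac12\big(1-\operatorname{sgn}(x_i)\,\xi_i^\top J\xi_i\big).$$
The number $d_i\in[0,1]$ measures how far the sign of $X$ has been reversed along $\xi_i$.

For every $n\times r$ matrix $\Delta'$, the tuples
$$\big(\mathcal D(\Delta'),\ \mathcal D(E_c+\Delta-\Delta'),\ P_c,\ T_c,\ J_c\big) \tag{6}$$
are admissible and share the same $X$. By optimality and (3), for every $i$,
$$\operatorname{avg}_cd_i\ge\frac{1-\nu}2,\qquad \operatorname{avg}_c(P_c)_{ii}\le(1-\nu)\omega. \tag{7}$$
So each direction of the error must be reversed by about half of the graphs. The next lemma gives the cost of one reversal.

**Lemma 1.** *For an admissible tuple, an index $i$ with $x_i\ne0$, and $0\le\theta<1$,*
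$$d_i\le(P\xi_i)^\top\,\frac{I-\operatorname{sgn}(x_i)J}{2}\,(P\xi_i)+\frac{\|(X/x_i-\theta I)P\xi_i\|^2}{1-\theta^2}+\frac{2\|F\|}{(1-\theta)|x_i|}. \tag{8}$$

If $|x_i|=\|X\|$ and $\theta=0$, this gives
$$d_i\le2P_{ii}+2\|F\|/\|X\|. \tag{9}$$
Comparing (9) with (7) explains the threshold $1/4$. To go beyond it, we use the fact that two directions of opposite sign, when coupled by $P$, cannot both attain the factor $2$.

**Lemma 2.** *Every admissible tuple satisfies, for $s\ge3$,*
$$\sum_i|x_i|^sd_i\le\frac2{1+\theta_s}\sum_i|x_i|^sP_{ii}+\frac{2\|F\|}{1-\theta_s}\sum_i|x_i|^{s-1}. \tag{10}$$
*It also satisfies*
$$\sum_i|x_i|\,d_i\le\frac{1+\sqrt2}2\sum_i|x_i|P_{ii}+\frac32\|F\|\operatorname{rank}X. \tag{11}$$

The noise terms in Lemma 2 still involve the dimension. A counting argument replaces it by $k$.

**Lemma 3.** *Under Assumption 1, for every $\sigma\ge4\epsilon$, at most $18k$ singular values of $\Delta$ lie in $(\sigma,2\sigma]$.*

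The three lemmas are proved in Appendix A.

## IV. Worst-Case Mixtures

Throughout this section $\lambda_S=0$. The main construction arranges the error in levels. Each direction is reversed by coupling it to a direction in the next level, which has smaller error and larger dimension. The noise reverses the last level.

**Proposition 2.** *Let $m\ge1$, $t>0$ and $0<\mu\le1$. Let $N_0,\dots,N_m$ be positive integers with $N_{j-1}\le\mu N_j$, and put $N=\sum_jN_j$. Let $a_0\ge\dots\ge a_m\ge0$ satisfy*
$$a_m\le1,\qquad t(a_j-1)<a_{j+1}+1\quad(0\le j<m). \tag{12}$$
*If $\omega>\dfrac{1+t\mu}{2(1+t)}$, then $\mathsf K(\omega,N)\ge a_0$. This is witnessed by an instance in which (1) has a unique solution.*

The proof is in Appendix C. We use two choices of parameters.

**Example 1 (arithmetic cascade).** Take $a_j=m-j$, $t=1+1/m$, $\mu=1/(4m+4)$ and $N_j=(4m+4)^j$. Then (12) holds and $N\le2(4m+4)^m$. Hence
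$$\mathsf K(\omega,k)\ge m\qquad\text{if }\ \omega>\frac14-\frac1{16m+8}\ \text{ and }\ k\ge2(4m+4)^m. \tag{13}$$

**Example 2 (geometric cascade).** For $s\ge1$ define
$$\omega_s=\min_{0\le t\le1}\frac{1+t^{s+1}}{2(1+t)}, \tag{14}$$
and let $t\in(0,1)$ attain the minimum. Take $a_j=t^{j-m}$, $\mu=t^s$, $N_0=1$ and $N_j=\lceil N_{j-1}/\mu\rceil$. Then (12) holds and $N\le a_0^s/(1-\mu)^2$. Choosing the largest $m$ for which this bound is at most $k$ gives
$$\mathsf K(\omega,k)=\Omega(k^{1/s})\qquad\text{if }\omega>\omega_s. \tag{15}$$

The last example shows where finiteness ends.

**Example 3 (rank one).** Let $t=\sqrt2-1$. For $j=1,\dots,m$, take as the $L_c$ the two matrices
$$-e_0\big(te_0\pm\sqrt{1-t^2}\,e_j\big)^\top$$
and their transposes. Add zero matrices so that $f=4m/C$ is slightly above $1/(1+t)$, and set all $E_c=0$.

Both averaged projectors are diagonal. Their entry at $e_0$ is $f(1+t^2)/2$, and their other entries are at most $2/C$. For large $m$, the overlap can thus be made arbitrarily close to $(1+t^2)/(2+2t)=\sqrt2-1$.

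Along $\Delta=x\,e_0e_0^\top$, the objective of (1) divided by $C$ is
$$f\sqrt{(t-x)^2+1-t^2}+(1-f)|x| .$$
Its right derivative at $0$ is $1-f(1+t)<0$. Hence $\widehat S\neq S$, although $\epsilon$ may be arbitrarily small.

### A. Realization on Graphs

The cascades occur in the graph model with $B=I$ and an exact fit. We use the fact that $\mathcal D(L_c)$ and $\mathcal D(E_c)$ have orthogonal ranges in the construction of Appendix C.

Embed $\mathbb R^{2N}$ in $\mathbb R^{4N+C}$ by $Ux=(x,-x,0)/\sqrt2$. Let $q_c$ be the normalization of $e_{4N+c}+\zeta\mathbf 1$, with $\zeta>0$ small. These vectors are positive, nearly orthonormal, and orthogonal to the range of $U$. For large $b$, the matrix
$$A^{(c)}=b^2q_cq_c^\top+U\big(bP_c+\mathcal D(L_c+E_c)\big)U^\top$$
has positive entries, so it defines a connected weighted graph with self-loops. Its leading eigenvectors span $q_c$ and the range of $UP_c$. With the gain $\ell$ of Appendix C, polynomial interpolation gives a filter with
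$$h_c(A^{(c)})=\rho I+\ell q_cq_c^\top+U\mathcal D(L_c+E_c)U^\top .$$
The passband has size at most $2N+1$, the leakage has norm at most one, and the overlap is still at most $\omega$.

For suitable orthogonal decompositions of the domain and codomain, the matrices $M_c-\rho I$ are simultaneously block diagonal, with blocks $L_c+E_c$, $(L_c+E_c)^\top$ and $\ell q_cq_c^\top$. Deleting off-diagonal blocks does not increase the nuclear norm. Therefore the first block of every optimal $\Delta$ solves the cascade instance, and $\|\Delta\|\ge a_0$. Stopband leakage alone thus produces the growth in Theorem 1(b) and (c).

## V. Conclusions

The low-rank prior recovers an arbitrary shared excitation with bounded noise amplification exactly when the overlap is below $1/4$. Between $1/4$ and $\sqrt2-1$, noiseless recovery is exact, but the amplification grows with the passband size. Centrality inference has $k=1$ and is stable throughout this range.

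We have not determined the exponent in the interior of the interval, nor treated the endpoint $\sqrt2-1$. We conjecture that Example 2 is optimal, that is, $\gamma(\omega_s)=1/s$ for $s>1$. Theorem 1(c) confirms this to leading order as $s\to\infty$.

## Appendix A. Proofs of Lemmas 1–3

For an admissible tuple, put $\Pi^\pm=(I\pm J)/2$. Then
$$0\preceq\Pi^\pm\preceq I,\qquad \Pi^+T\succeq0,\qquad \Pi^-T\preceq0. \tag{16}$$
Write $\langle u,v\rangle_\Pi=u^\top\Pi v$ and $\|u\|_\Pi^2=u^\top\Pi u$.

**Proof of Lemma 1.** Drop the index $i$. Let $\Pi=\Pi^-$ if $x>0$ and $\Pi=\Pi^+$ if $x<0$, so that $d=\|\xi\|_\Pi^2$. Put $v=P\xi$, $y=Xv/x$ and $w=\xi-v$.

Since $w\in\ker P$, we have $Tw/x=\xi-y+Fw/x$. By (16), $\langle w,Tw/x\rangle_\Pi\le0$. As $\|w\|\le1$, it follows that
$$\Big\|\xi-\frac{v+y}2\Big\|_\Pi^2-\Big\|\frac{v-y}2\Big\|_\Pi^2=\langle\xi-v,\xi-y\rangle_\Pi\le\frac{\|F\|}{|x|}.$$
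Convexity of the squared seminorm now gives
$$\begin{aligned}
d&\le\frac2{1+\theta}\Big\|\frac{v+y}2\Big\|_\Pi^2+\frac2{1-\theta}\Big(\Big\|\frac{v-y}2\Big\|_\Pi^2+\frac{\|F\|}{|x|}\Big)\\
&=\|v\|_\Pi^2+\frac{\|y-\theta v\|_\Pi^2}{1-\theta^2}+\frac{2\|F\|}{(1-\theta)|x|}.
\end{aligned}$$
Using $\Pi\preceq I$ in the middle term proves (8). ∎

**Proof of (10).** Put $\theta=\theta_s$ and $p_i=|x_i|^s$. All matrix entries below refer to the basis $(\xi_i)$.

The matrices $Y^\pm=P\Pi^\pm P$ satisfy $Y^++Y^-=P$ and $0\preceq Y^\pm\preceq I$. In particular, $Y^\pm_{ii}\ge\sum_j(Y^\pm_{ij})^2$. The first term in (8) is $P_{ii}-Y^+_{ii}$ if $x_i>0$, and $P_{ii}-Y^-_{ii}$ if $x_i<0$. By Cauchy–Schwarz,
$$\begin{aligned}
\sum_{x_i>0}p_iY^+_{ii}+\sum_{x_j<0}p_jY^-_{jj}
&\ge\sum_{x_i>0>x_j}\big[p_i(Y^+_{ij})^2+p_j(Y^-_{ij})^2\big]\\
&\ge\sum_{x_i>0>x_j}\frac{p_ip_j}{p_i+p_j}P_{ij}^2 .
\end{aligned}$$
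Multiplying (8) by $p_i$ and summing therefore yields
$$\sum_ip_id_i\le\sum_ip_iP_{ii}+\frac{W}{1-\theta^2}+\frac{2\|F\|}{1-\theta}\sum_i|x_i|^{s-1},$$
where
$$W=\sum_{i,j}|x_i|^{s-2}(x_j-\theta x_i)^2P_{ij}^2-(1-\theta^2)\sum_{x_i>0>x_j}\frac{p_ip_j}{p_i+p_j}P_{ij}^2 .$$
Since $P_{ii}=\sum_jP_{ij}^2$, it suffices to prove
$$W\le(1-\theta)^2\sum_{i,j}p_iP_{ij}^2. \tag{17}$$

We compare the coefficients of $P_{ij}^2$. They agree if $i=j$, and they vanish if $x_i=x_j=0$. For any other unordered pair, label it so that $|x_j|=t|x_i|$ with $0\le t\le1$. Put
$$D_1=(1-t)(1-t^{s-1}),\qquad D_2=(1-t^2)(1-t^{s-2}).$$
Then $D_2-D_1=(1-t)(t-t^{s-2})\ge0$, because $s\ge3$. After division by $p_i$, the coefficient on the right of (17) is $(1-\theta)^2(1+t^s)$.

If $x_ix_j\ge0$, the coefficient on the left is
$$(t-\theta)^2+t^{s-2}(1-\theta t)^2=(1-\theta)^2(1+t^s)-D_2+2\theta D_1 .$$
This is small enough because $2\theta\le1$.

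If $x_ix_j<0$, the coefficient on the left is
$$(1+\theta)^2(1+t^s)-D_2-2\theta D_1-(1-\theta^2)\frac{t^s}{1+t^s}.$$
This is small enough provided that
$$4\theta\le\frac{D_2}{1+t^s}+\frac{(1-\theta^2)\,t^s}{(1+t^s)^2}.$$
The last inequality follows from (5), since $(1-\theta^2)/4\ge1/6$. ∎

**Proof of (11).** Let $R=I-P$. Let $R'$ project onto the range of $RX$, and put $P'=I-R'$. Then $R'X=RX$, $P'X=PX$ and $\operatorname{rank}R'\le\operatorname{rank}X$.

Let $O=\operatorname{sgn}(RXR)$, with $\operatorname{sgn}0=0$. It is supported on the range of $R'$. Define
$$Y=J-P'JP'-O=R'J+P'JR'-O .$$
The second expression shows that $\|Y\|_\star\le3\operatorname{rank}X$. Since $\|P'JP'+O\|\le1$ and $\operatorname{tr}(JT)=\|T\|_\star$, the first shows that $\operatorname{tr}(TY)\ge0$.

The symmetric matrix $T-X-F$ vanishes on the range of $R'$, and $P'YP'=0$. Hence $\operatorname{tr}((X+F)Y)=\operatorname{tr}(TY)\ge0$, which implies
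$$\operatorname{tr}(JX)\ge\|RXR\|_\star-\|PXP\|_\star-3\|F\|\operatorname{rank}X. \tag{18}$$

We now use the Fuchs–van de Graaf inequalities [18]. For positive semidefinite $U,V$ with common trace $e$, and $\mathsf f(U,V)=\|U^{1/2}V^{1/2}\|_\star$, they state that
$$e-\mathsf f(U,V)\le\tfrac12\|U-V\|_\star\le\sqrt{e^2-\mathsf f(U,V)^2}. \tag{19}$$
Factor $X=Z_1Z_2$ with $Z_1=|X|^{1/2}$ and $Z_2=\operatorname{sgn}(X)|X|^{1/2}$. Put $U=Z_1PZ_1$ and $V=Z_2PZ_2$. Both have trace $e=\sum_i|x_i|P_{ii}$. Polar decomposition of $PZ_1$, $PZ_2$, $RZ_1$ and $RZ_2$ gives
$$\|PXP\|_\star=\mathsf f(U,V),\qquad \|RXR\|_\star=\mathsf f(|X|-U,\,|X|-V).$$
Apply the left inequality in (19) to the second pair, and the right inequality to the first pair:
$$\|X\|_\star-\|RXR\|_\star+\|PXP\|_\star\le e+\tfrac12\|U-V\|_\star+\mathsf f(U,V)\le(1+\sqrt2)\,e .$$
Since $2\sum_i|x_i|d_i=\|X\|_\star-\operatorname{tr}(JX)$, combining this with (18) proves (11). ∎

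**Proof of Lemma 3.** Let $\mathcal W$ be spanned by the eigenvectors of $\mathcal D(\Delta)$ with eigenvalues in $(\sigma,2\sigma]$, and let $N=\dim\mathcal W$. Fix $c$ and put $\Pi=(I-J_c)/2$.

A unit vector $\xi\in\mathcal W\cap\ker P_c$ satisfies $\|T_c\xi-\frac32\sigma\xi\|\le\frac12\sigma+\epsilon\le\frac34\sigma$. By (16),
$$0\ge\langle\xi,T_c\xi\rangle_\Pi\ge\tfrac32\sigma\|\xi\|_\Pi^2-\tfrac34\sigma\|\xi\|_\Pi ,$$
so $\|\xi\|_\Pi^2\le1/4$.

The subspace $\mathcal W\cap\ker P_c$ has codimension at most $2k$ in $\mathcal W$. The compression of $\Pi$ to $\mathcal W$ thus has trace at most $N/4+3k/2$. Its average over $c$ is at least $N(1-\nu)/2\ge N/3$. Hence $N\le18k$. ∎

## Appendix B. Proof of Proposition 1

Write $\sigma_i=\sigma_i(\Delta)$, and assume $\sigma_1>0$.

*Part 1.* Take $\Delta'=\Delta$ in (6). Averaging (9) and using (7) gives $(1-\nu)(1-4\omega)\le4\epsilon/\sigma_1$. The claim follows from $\nu\le1/3$.

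*Part 2.* Let $\Delta'$ retain the singular values of $\Delta$ that exceed $4\epsilon$. Then $\|F\|\le5\epsilon$ in (6). Average (10), and use (7), $\nu\le1/3$ and $\theta_s\le1/24$. This gives
$$\sum_{\sigma_i>4\epsilon}\sigma_i^{s-1}(\sigma_i-\Lambda)\le0,\qquad \Lambda=\frac{33\,\epsilon}{1+\theta_s-4\omega}.$$
If $\sigma_1\le2\Lambda$, we are done. Otherwise the first term of the sum is at least $\sigma_1^s/2$.

By Lemma 3, each set $(2^{-j-1}\Lambda,2^{-j}\Lambda]\cap(4\epsilon,\infty)$ contains at most $18k$ singular values. Bounding the negative terms accordingly,
$$\frac{\sigma_1^s}2\le\Lambda\sum_{4\epsilon<\sigma_i\le\Lambda}\sigma_i^{s-1}\le18k\Lambda^s\sum_{j\ge0}2^{-j(s-1)}\le24k\Lambda^s .$$
Thus $\sigma_1\le(48k)^{1/s}\Lambda\le4k^{1/s}\Lambda$.

*Part 3.* For $\tau\ge0$, let
$$\Phi(\tau)=\sum_i(\sigma_i-\tau)_+,\qquad N(\tau)=\#\{i:\sigma_i>\tau\}.$$
Obtain $\Delta'$ from $\Delta$ by replacing each $\sigma_i$ with $(\sigma_i-\tau)_+$. In (6) we then have $\|F\|\le\tau+\epsilon$, $\|X\|_\star=2\Phi(\tau)$ and $\operatorname{rank}X=2N(\tau)$. Averaging (11) and using (7) gives
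$$\beta\,\Phi(\tau)\le(\tau+\epsilon)N(\tau). \tag{20}$$
The function $\Phi$ is continuous and piecewise linear, with slope $-N$. So (20) shows that $(\tau+\epsilon)^\beta\Phi(\tau)$ is nonincreasing.

Choose an integer $j$ with $2^j-1\ge5/(2\beta)$. By Lemma 3,
$$N(4\epsilon)\le18kj+\frac{\Phi(4\epsilon)}{4\epsilon(2^j-1)}.$$
Substituting into (20) gives $\Phi(4\epsilon)\le180kj\epsilon/\beta$. Finally, either $\sigma_1<8\epsilon$, or
$$(\sigma_1/2)^{1+\beta}\le(\sigma_1/2+\epsilon)^\beta\,\Phi(\sigma_1/2)\le(5\epsilon)^\beta\cdot180kj\epsilon/\beta .$$
Both cases give the claim. ∎

## Appendix C. Proof of Proposition 2

Partition the coordinates of $\mathbb R^N$ into levels $0,\dots,m$ of sizes $N_0,\dots,N_m$. Let $\Delta_0$ be diagonal, with value $a_j$ on level $j$.

Introduce one component $c$ for every choice of a parity $\pi\in\{0,1\}$, a sign $\varsigma\in\{\pm1\}$, and injections $\iota_j$ from level $j$ into level $j+1$ for $0\le j<m$. Let $G_c$ be diagonal, with value $-1$ on the levels of parity $\pi$ and $+1$ elsewhere. For every coordinate $i$ in a level $j<m$ of parity $\pi$, put
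$$u_i=\frac{e_i+\varsigma\sqrt t\,e_{\iota_j(i)}}{\sqrt{1+t}} .$$
These vectors have disjoint supports, so $Q_c=\sum_iu_iu_i^\top$ is a projector. For a large gain $\ell$, define
$$L_c=\ell\,G_cQ_c,\qquad E_c=G_c(I-Q_c).$$
Then $\|E_c\|\le1$, and $S$ may be any matrix.

*Optimality.* The matrix
$$G_c^\top(L_c+E_c+\Delta_0)=\ell Q_c+(I-Q_c)+G_c\Delta_0$$
is symmetric and block diagonal. Its $1\times1$ blocks are $1+a_j$ or $1-a_m$, which are nonnegative. In a $2\times2$ block, the quadratic form at the unit vector orthogonal to $u_i$ equals
$$1+\frac{a_{j+1}-ta_j}{1+t},$$
which is positive by (12). The block is therefore positive definite for large $\ell$.

As $G_c$ is orthogonal, it follows that $G_c\in\partial\|L_c+E_c+\Delta_0\|_\star$. The two parities give $\sum_cG_c=0$. Hence $\Delta=\Delta_0$ minimizes $\sum_c\|L_c+E_c+\Delta\|_\star$.

*Overlap.* The row and column projectors of $L_c$ are $Q_c$ and $G_cQ_cG_c$. Averaging over $\varsigma$ removes their off-diagonal entries. Averaging also over $\pi$ and the injections, each diagonal entry is at most
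$$\frac12\cdot\frac1{1+t}+\frac\mu2\cdot\frac t{1+t}<\omega .$$

*Uniqueness.* Repeat all components equally often, and add a single one with $L_c=-\Delta_0$ and $E_c=0$. With enough repetitions the overlap stays below $\omega$. The objective gains the term $\|\Delta-\Delta_0\|_\star$, so $\Delta_0$ is now its only minimizer. All ranks are at most $N$, and $\|\Delta_0\|=a_0$. ∎

## Appendix D. Proofs for Sec. II

**Proof of Theorem 1.** We first show that, as $s\to\infty$,
$$\frac{\theta_s}4\ge(1-o(1))\frac{\ln s}{8s},\qquad \omega_s-\frac14\le(1+o(1))\frac{\ln s}{8s}. \tag{21}$$
Put $b=(\ln s)/s$. If $t^s\ge12b$, the expression in braces in (5) is at least $2b$. Otherwise $t<(12b)^{1/s}$. The first term in braces decreases in $t$, so it is then at least
$$(1-o(1))\big(1-(12b)^{2/s}\big)=(2-o(1))\,b .$$
This proves the first bound. For the second, take $t=s^{-1/s}$ in (14), which gives
$$\omega_s-\frac14\le\frac{1-t+2t^{s+1}}{4(1+t)}=(1+o(1))\frac b8 .$$

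(a) The upper bound is Proposition 1(1). For the lower bound, put $x=1/(1-4\omega)$. Taking $L_c=0$ and all $E_c$ equal shows that $\mathsf K\ge1$, which suffices if $x\le10$. If $x>10$, apply (13) with the largest $m$ such that $4m+2<x$. This $m$ is at least $(x-6)/4\ge x/10$.

(b) For the upper bound, use Proposition 1(2) with $s=\ln k$, together with (21). For the lower bound, use (13). The largest $m$ with $2(4m+4)^m\le k$ is $(1+o(1))\ln k/\ln\ln k$.

(c) Proposition 1(3) gives finiteness and $\gamma\le1/(1+\beta)<1$. By (21), $\omega_s<\omega$ for large $s$, so (15) gives $\gamma>0$.

Next let $\omega=1/4+\delta$. Fix $\zeta\in(0,1)$ and put
$$s_\pm=(1\pm\zeta)\frac{\ln(1/\delta)}{8\delta}.$$
For small $\delta$, (21) gives $\omega_{s_+}<\omega<(1+\theta_{s_-})/4$. By (15) and Proposition 1(2), $1/s_+\le\gamma(\omega)\le1/s_-$. Letting $\zeta\downarrow0$ proves the first expansion.

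Now let $\omega=\sqrt2-1-\delta$. Taking $t=\sqrt2-1$ in (14) gives $\omega_s\le\sqrt2-1-c_0(s-1)$ for $1\le s\le2$, with an absolute constant $c_0>0$. So (15) gives $\gamma\ge1-O(\delta)$. Since $\beta=\frac29(1+\sqrt2)\delta$, the bound $\gamma\le1/(1+\beta)$ completes the second expansion.

(d) This is Example 3. ∎

**Proof of Corollary 1.** We use the standard perturbation argument for singular subspaces. Put $\alpha=\|\widehat L_c-L_c\|$ and $\sigma=\sigma_{k_c}(L_c)$. Then $\alpha\le(1+\mathsf K)\epsilon$ and $\sigma\ge g_c\sigma_{k_c}(B^\top V_c)$. If $\alpha>\sigma/2$, the right side of (4) exceeds one and there is nothing to prove.

Otherwise $\sigma_{k_c}(\widehat L_c)\ge\sigma/2$ by Weyl's inequality. The singular value decomposition then gives $\widehat V_c=\widehat L_cZ$ for some $Z$ with $\|Z\|\le2/\sigma$. Since $(I-V_cV_c^\top)L_c=0$, the left side of (4) is at most $2\alpha/\sigma$. ∎

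**Proof of Remark 1.** Mark the second decomposition with primes. Let $D=S-S'$, with top singular vectors $x,y$. Define $\alpha_c,\alpha_c'\in[0,\pi/2]$ by $\sin\alpha_c=\|P_c^{\rm col}x\|$ and $\sin\alpha_c'=\|P_c'^{\,\rm row}y\|$.

Suppose $\alpha_c+\alpha_c'<\pi/2$. Let $w,z$ be the normalized projections of $x,y$ onto the kernels of these two projectors. Then
$$2\epsilon\ge w^\top(E_c'-E_c)z=w^\top Dz\ge\cos(\alpha_c+\alpha_c')\|D\|\ge(1-\sin^2\alpha_c-\sin^2\alpha_c')\|D\| .$$
If $\alpha_c+\alpha_c'\ge\pi/2$, the last expression is nonpositive, so it is again at most $2\epsilon$. Averaging over $c$ gives $(1-2\omega)\|D\|\le2\epsilon$. ∎
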